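# The Cost of Not Knowing How Many Agents Are Blind

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a valid utility game with a monotone submodular objective, the price of anarchy falls from $1/2$ to $1/(2+k)$ when $k$ agents become blind or isolated and act as though they were alone. Such agents could hedge by randomizing, but an agent that observes nobody cannot tell how many others share its condition. We determine what this ignorance costs. Each compromised agent may randomize independently, using only its own action set and the objective on the resources it can reach. When $k$ is known, the best price of anarchy is $1/(\sqrt{k/2}+O(\log k))$, and this rate is attained when each agent plays a Shapley value game against imaginary copies of itself. When only the total number $n$ of agents is known, the best rule falls short of this benchmark, at the worst $k$, by a factor of $(1+o(1))\sqrt{\log_2\log_2 n}$. If it is also known that $k\ge n^\alpha$, for a fixed $\alpha\in(0,1)$ that is not a power of $1/2$, the factor tends to $\sqrt{\lceil\log_2(1/\alpha)\rceil}$. Finally, for nondecreasing $\psi\ge1$, a single rule can guarantee $\Omega(1/\sqrt{k\psi(k)})$ for all $k$ if and only if $\sum_\ell 1/\psi(2^{2^\ell})$ converges. The same laws hold for weighted coverage, where the benchmark is $(2+o(1))/\sqrt k$.

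## I. Introduction

Game theory offers a convenient way to control a multiagent system: each agent receives a utility function, and the design is judged by its worst equilibrium. For submodular objectives and valid utilities, every equilibrium achieves at least half of the optimal welfare [1], provided that the agents observe one another.

Grimsman, Seaton, Marden and Brown [2] studied what remains of this guarantee when $k$ agents are *blind* (they observe nobody) or *isolated* (in addition, nobody observes them). They obtained a price of anarchy of $1/(2+k)$, which improves to $1/(1+k)$ under marginal contribution utilities if some agent is blind. Their compromised agents behave as if the others were absent, and they left open whether a better model of the unseen agents exists. In their simulation, random play does far better than equilibrium play.

Subsequent work has treated general information graphs [3], optimized utilities for a given graph [4], [5], and shown that the worst equilibria are fragile [6]. Hill, Collins and Brown [7] proved that no way of choosing the temperature of log-linear learning gives blind agents a constant guarantee. Agents that choose from a common ground set without communicating are studied in [8].

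The closest results come from distributed algorithms. For unweighted bipartite matching, Dobzinski, Nisan and Oren [9] showed that $k$ players who each name a uniformly random acceptable item obtain an $O(\sqrt k)$ approximation, and that this is essentially optimal. Mirrokni and Zadimoghaddam [10] found a similar square-root law for small core-sets of randomly partitioned submodular instances. One should therefore expect randomization to improve $1/k$ to about $1/\sqrt k$.

The rule of [9] does not need to know $k$, because all items are alike. When actions have different values, an agent must decide how far to spread its choice, and the right answer depends on how many others are guessing too. In the model of [2], that number is set by a failure that the agent cannot observe. This leads to our question: *how much is lost because a blind agent cannot count the blind agents?*

We allow any randomized rule based on an agent's own actions and the values of their unions, with no limit on computation. Theorem 1 gives the benchmark for known $k$, including its leading constant. Theorem 2, the main result, shows that not knowing $k$ costs a further factor of $(1+o(1))\sqrt{\log_2\log_2 n}$, and that partial knowledge reduces this cost in discrete steps. Theorem 3 characterizes the guarantees that one rule can give for all $k$. In particular, no rule is within a constant factor of optimal for every $k$, even when each agent selects a single weighted resource.

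### A. Model Preliminaries

There is a set of agents $N=\{1,\dots,n\}$ and a finite set of resources $\mathcal R$. Agent $i$ has an action set $\mathcal A_i\subseteq2^{\mathcal R}$ containing $\emptyset$. The objective $W:2^{\mathcal R}\to\mathbb R$ is submodular and nondecreasing, with $W(\emptyset)=0$.

When $W$ is applied to a tuple of actions, it is applied to their union. We write $W(S\mid Z)=W(S\cup Z)-W(Z)$. For a profile $a$ and $J\subseteq N$, the profile $a_J$ replaces the actions of agents outside $J$ by $\emptyset$.

We treat two classes of objectives in parallel, distinguished by a constant $\beta$:

- the *general class* of all such $W$, for which $\beta=2$;
- the *coverage class*, in which $W(S)=\sum_{r\in S}v_r$ with $v_r\ge0$, for which $\beta=4$.

### B. Utility Design

**Definition 1** ([1]). Utilities $\{U_i\}$ are *valid* if every profile $a$ satisfies

1. $U_i(a)\ge W(a)-W(a_{N\setminus\{i\}})$ for all $i$, and
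2. $\sum_iU_i(a)\le W(a)$.

Valid utilities are nonnegative. The marginal contribution utility, which satisfies the first condition with equality, is valid. Our guarantees hold for every valid choice.

### C. Compromised Agents

A set $K=B\cup I$ of $k\ge1$ agents is compromised, where $B$ is blind and $I$ is isolated. No agent is disabled, since no positive guarantee is then possible [2].

The *view* of agent $i$ consists of $\mathcal A_i$ and the restriction of $W$ to the resources appearing in $\mathcal A_i$. A *rule* $\sigma=(\sigma_i)_i$ specifies, for each agent, a map from its view to a distribution on $\mathcal A_i$. Different agents may use different maps, but the rule is fixed before the game and the set $K$ are chosen.

The compromised agents draw their actions independently according to $\sigma$ and keep them. The remaining agents then play a Nash equilibrium with utilities $U_i(a_{N\setminus I})$. This equilibrium may depend on the draws and may be mixed, so one always exists.

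In the general class, both randomization and access to unions are needed to beat $1/k$. To see this, give each compromised agent $q$ resources of its own as singleton actions, and mark one of them. Let $W(S)$ be the number of marked resources in $S$, plus one if $S$ contains an unmarked resource. The optimum is $k$.

- For $q=2$, the view does not reveal the mark, so a deterministic rule can be held to welfare $1$.
- Every nonempty action has stand-alone value $1$. A rule that uses only these values, such as blind log-linear learning, can therefore be held to $1+k/q$ for any $q$.

Our rules use the Shapley value. In agent $i$'s *copy game of size $T$*, there are $T$ imaginary players, each with action set $\mathcal A_i$. At a profile $s=(s_1,\dots,s_T)$, copy $j$ receives

$$
\mathrm{Sh}_j(s)=\frac1T\sum_{t=0}^{T-1}\mathbb E\,W(s_j\mid s_{J}),
$$

where in the $t$-th term $J$ is a uniformly random $t$-subset of the other copies. Equivalently, $\mathrm{Sh}_j$ is the expected marginal contribution of $j$ in a random order, so $\sum_j\mathrm{Sh}_j(s)=W(s)$.

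This game has a pure Nash equilibrium by the standard potential argument [11], [12]. Let $J_t$ be a uniformly random $t$-subset of all $T$ copies. Since $j\in J_t$ with probability $t/T$, the function $\sum_{t=1}^T\frac1t\mathbb E\,W(s_{J_t})$ differs from $\mathrm{Sh}_j(s)$ by a term independent of $s_j$. Any maximizer is thus an equilibrium.

**Definition 2.** A *copy rule* is given by a distribution on sizes $T$. Each compromised agent draws a size, takes a fixed pure Nash equilibrium of its copy game of that size, and plays the action of a uniformly random copy.

### D. Evaluating a Rule: Price of Anarchy

Within either class, define

$$
\mathrm{PoA}(\sigma;n,k)=\inf\frac{\mathbb E\,W(a)}{\max_{a'}W(a')},\qquad C(\sigma;n,k)=\frac1{\mathrm{PoA}(\sigma;n,k)} .
$$

The infimum ranges over valid utility games with $n$ agents and positive optimum, over all choices of exactly $k$ blind or isolated agents, and over all equilibrium responses of the others.

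A designer who knows $k$ faces the benchmark $C^*(n,k)=\inf_\sigma C(\sigma;n,k)$. A designer who knows only that $n^\alpha\le k\le n$ loses the additional factor

$$
\rho_n(\alpha)=\inf_\sigma\ \max_{n^\alpha\le k\le n}\ \frac{C(\sigma;n,k)}{C^*(n,k)} .
$$

The case $\alpha=0$ means that nothing is known about $k$.

## II. Results

We first settle the case of known $k$. The two lemmas used there are stated generally enough to yield the other theorems as well.

### A. A Known Number of Compromised Agents

**Theorem 1.** *In the general class, for all $n\ge k\ge1$,*

$$
\sqrt{k/2}\ \le\ C^*(n,k)\ \le\ \sqrt{k/2}+\tfrac12\ln k+5 .
$$

*In the coverage class, $\sqrt k/2\le C^*(n,k)\le(1+o(1))\sqrt k/2$ as $k\to\infty$, uniformly in $n$. Copy rules attain both upper bounds.*

The idea is as follows. If the actions of an agent's copies are largely duplicated by other agents, then the team already collects the value of that agent's whole list. If they are not, then the agent's own random choice contributes something new. The equilibrium condition of the copy game bounds the value of an optimal action in terms of these two quantities, and the team collects almost their sum.

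Two features of the first lemma will matter later. A single size $T$ serves every $k$ well between $T$ and $T^2$. Moreover, using a suitable size with probability only $\pi$ costs a factor of $1/\sqrt\pi$, rather than $1/\pi$.

**Lemma 1.** *Let $\sigma$ be a copy rule that draws size $T$ with probability at least $\pi>0$. Put $x=k\pi/T$ and $\eta(x)=(1+\ln(1+x))/x$. In either class, if $T^2\ge2k\pi$, then*

$$
C(\sigma;n,k)\le2+(1+\eta(x))\sqrt{\frac k{2\pi}} . \tag{1}
$$

*In the coverage class, for every $T$,*

$$
C(\sigma;n,k)\le2+(1+\eta(x))\left(\sqrt{\frac k{4\pi}}+\frac kT\right). \tag{2}
$$

*Consequently, in either class,*

$$
C(\sigma;n,k)\le(1+o(1))\sqrt{\frac k{\beta\pi}}\quad\text{when }\ \frac{k\pi}T\to\infty\ \text{ and }\ \frac{k\pi}{T^2}\to0. \tag{3}
$$

*Proof.* Let $o$ be an optimal profile. For $i\in K$, let $s^i$ be the equilibrium of agent $i$'s copy game of size $T$, and set

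$$
\gamma_i(Z)=\frac1T\sum_{j=1}^TW(s^i_j\mid Z).
$$

*Step 1: one agent.* No copy gains by deviating to $o_i$. Summing these $T$ conditions gives

$$
\sum_{t=0}^{T-1}\mathbb E\,W(o_i\mid s^i_{J_t})=\sum_{j=1}^T\mathrm{Sh}_j(o_i,s^i_{-j})\le W(s^i). \tag{4}
$$

The equality holds because choosing a uniform copy $j$, and then a uniform $t$-subset of the others, produces a uniform $t$-subset of all copies.

For any $Z\subseteq\mathcal R$ and any set $J$ of copies, monotonicity and submodularity give

$$
W(o_i\mid Z)\le\sum_{j\in J}W(s^i_j\mid Z)+W(o_i\mid s^i_J).
$$

Take $J=J_t$, take expectations, and average over $t=0,\dots,u-1$. By (4), for every integer $1\le u\le T$,

$$
W(o_i\mid Z)\le\frac{W(s^i)}u+\frac{u-1}2\,\gamma_i(Z). \tag{5}
$$

In the coverage class, the Shapley value divides each resource equally among its users. If $c_r$ copies use $r$ in $s^i$, then (4) implies $T\sum_{r\in o_i}v_r/(c_r+1)\le W(s^i)$. For integers $u\ge1$ and $c\ge0$,

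$$
1\le\frac{u+1}{2(c+1)}+\frac c{2u},
$$

since this rearranges to $(u-c)(u-c-1)\ge0$. Apply it with $c=c_r$, multiply by $v_r$, and sum over $r\in o_i\setminus Z$. Since $\sum_{r\notin Z}v_rc_r=T\gamma_i(Z)$, we obtain

$$
W(o_i\mid Z)\le\frac{u+1}{2T}\,W(s^i)+\frac T{2u}\,\gamma_i(Z). \tag{6}
$$

*Step 2: the compromised agents together.* This step refines the continuous-time argument used for correlation gaps [13]. For $i\in K$, let $X_i$ be a uniformly random entry of $s^i$ and let $\tau_i$ be uniform on $[0,1]$, all independent. Let $Z_y$ be the union of the $X_i$ with $\tau_i\le y$, and let $Z_y^{-i}$ be the same union without agent $i$. Define

$$
H(y)=\mathbb E\,W(Z_y),\qquad\Gamma(y)=\sum_{i\in K}\mathbb E\,\gamma_i(Z_y),\qquad F=\frac1k\sum_{i\in K}W(s^i).
$$

We claim that

$$
F+\pi\Gamma(\pi)\le(1+\eta(x))\,H(\pi). \tag{7}
$$

The function $H$ is a polynomial, and submodularity gives

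$$
H'(y)=\sum_{i\in K}\mathbb E\,W(X_i\mid Z_y^{-i})=\sum_{i\in K}\mathbb E\,\gamma_i(Z_y^{-i})\ge\Gamma(y).
$$

Since $\Gamma$ is nonincreasing,

$$
H(\pi)\ge H(y)+(\pi-y)\Gamma(\pi)\qquad(0\le y\le\pi). \tag{8}
$$

Averaging the inequality $W(s^i)\le W(Z_y)+T\gamma_i(Z_y)$ gives

$$
F\le H(y)+\frac Tk\,\Gamma(y). \tag{9}
$$

Thus $H'\ge(k/T)(F-H)$ with $H(0)=0$, and so $H(y)\ge(1-e^{-ky/T})F$. Substituting $y=\pi\ln(1+x)/x\le\pi$ into (8) yields

$$
F+\pi\Gamma(\pi)\le H(\pi)+\frac F{1+x}+\frac{\ln(1+x)}x\,\pi\Gamma(\pi).
$$

By (8) at $y=0$, we have $\pi\Gamma(\pi)\le H(\pi)$. By (9) at $y=\pi$, we then have $F\le(1+1/x)H(\pi)$. Inserting these two bounds on the right proves (7).

*Step 3: the whole system.* Generate the draws so that each $i\in K$ plays $X_i$ whenever $\tau_i\le\pi$. The resulting profile $a$ then covers $Z_\pi$. Put $D=\sum_{i\in K}\mathbb E\,W(o_i\mid Z_\pi)$ and $P_i=N\setminus(I\cup\{i\})$. Then

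$$
\begin{aligned}
W(o)&\le\mathbb E\,W(a)+\sum_{i\in N}\mathbb E\,W(o_i\mid a)\\
&\le\mathbb E\,W(a)+\sum_{i\notin K}\mathbb E\,U_i(o_i,a_{P_i})+D\\
&\le\mathbb E\,W(a)+\sum_{i\notin K}\mathbb E\,U_i(a_{N\setminus I})+D\\
&\le2\,\mathbb E\,W(a)+D .
\end{aligned}
$$

As in [1], [2], the first line uses monotonicity and submodularity, and the second uses submodularity and the first validity condition. The third is the equilibrium condition, applied for each realization of the draws. The fourth uses the second validity condition, nonnegativity of the utilities, and monotonicity.

Now sum (5) over $K$, with $Z=Z_\pi$ and $u=\lceil\sqrt{2k\pi}\rceil\le T$:

$$
D\le\frac ku\,F+\frac{u-1}{2\pi}\,\pi\Gamma(\pi)\le\sqrt{\frac k{2\pi}}\,\bigl(F+\pi\Gamma(\pi)\bigr).
$$

Together with (7) and $H(\pi)\le\mathbb E\,W(a)$, this proves (1). For coverage, sum (6) with $u=\lceil T/\sqrt{k\pi}\rceil$:

$$
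D\le\frac{k(u+1)}{2T}\,F+\frac T{2u\pi}\,\pi\Gamma(\pi)\le\left(\sqrt{\frac k{4\pi}}+\frac kT\right)\bigl(F+\pi\Gamma(\pi)\bigr).
$$

This proves (2). Under the hypotheses of (3), we have $\eta(x)\to0$, $k/\pi\to\infty$ and $k/T=o(\sqrt{k/\pi})$, so (3) follows. ∎

The second lemma applies to every rule. It shows each agent several levels of resources, ranging from a few valuable ones to many cheap ones, and the agent must divide its probability among them. At one level, a useful resource is hidden among redundant ones, as in the hard distribution of [9]. For the general class, we use an objective in which the hidden resource is almost never selected, which accounts for the worse constant.

**Lemma 2.** *Fix a class, $n$, a rule $\sigma$ and a real number $b\ge2$. Let $m_1,\dots,m_M$ be positive integers with $\delta_\ell:=b\,m_\ell^2/m_{\ell+1}\le1$ for $\ell<M$, and put $\delta_M=0$. There are $\pi_1,\dots,\pi_M\ge0$ with $\sum_\ell\pi_\ell\le1$ such that, for all $\ell$ and all $k\le n$,*

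$$
\mathrm{PoA}(\sigma;n,k)\le\frac{\beta(m_\ell-1)}{4k}+\frac{\pi_\ell+\delta_\ell}{m_\ell}+\frac{m_\ell}{(b-1)k}. \tag{10}
$$

*Proof.* Let $v_\ell=b^\ell/m_\ell$ and $v_{M+1}=0$. These values are nonincreasing, and

$$
\sum_{j<\ell}v_jm_j\le\frac{v_\ell m_\ell}{b-1},\qquad\frac{v_{\ell+1}}{v_\ell}=\frac{\delta_\ell}{m_\ell}. \tag{11}
$$

In the games below, utilities are marginal contributions, and each nonempty action is a single resource. Uncompromised agents have only the action $\emptyset$, so the division of $K$ into blind and isolated agents is immaterial.

*Coverage class.* Level $j$ is a pool of $m_j+n$ resources, each of value $v_j$. Suppose agent $i$ has access to a uniformly random $m_j$-subset of each pool, independently across pools. Let $\pi_{i\ell}$ be the probability that it selects a resource of level $\ell$, and let $\pi_\ell=\frac1n\sum_i\pi_{i\ell}$.

Given $\ell$ and $k$, let $K$ consist of the $k$ agents with smallest $\pi_{i\ell}$, so that $\sum_{i\in K}\pi_{i\ell}\le k\pi_\ell$. Construct a random game as follows.

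- At each level $j\ne\ell$, all agents of $K$ receive the same uniformly random $m_j$-subset.
- At level $\ell$, draw uniformly $m_\ell-1$ common resources and $k$ further distinct resources $(o_i)_{i\in K}$. Agent $i$ receives the common resources and $o_i$.

Each view has the distribution used to define $\pi_{i\ell}$. Given the view, $o_i$ is uniform among the agent's $m_\ell$ resources of level $\ell$. Hence agent $i$ selects $o_i$ with probability $\pi_{i\ell}/m_\ell$, and

$$
\mathbb E\,W(a)\le\sum_{j<\ell}v_jm_j+v_\ell\Bigl(m_\ell-1+\frac{k\pi_\ell}{m_\ell}\Bigr)+kv_{\ell+1}.
$$

Some realization of the game satisfies this bound, and its optimum is at least $kv_\ell$. Dividing and using (11) gives (10) with $\beta=4$.

*General class.* Define

$$
\varphi_m(t)=\sum_{j=0}^{t-1}\max\{0,\,1-j/m\}.
$$

This function is concave and nondecreasing, with $\varphi_m(1)=1$. For $t\ge m$ it equals $(m+1)/2\le m$.

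Fix $q\ge\max_jm_j$. A compromised agent $i$ owns $q$ resources at each level, disjoint from those of other agents. For a set $S$, let $S_{ij}$ be its resources of level $j$ owned by $i$, and let $S_j=\bigcup_iS_{ij}$. In every game we construct, the objective restricted to agent $i$'s resources will be

$$
\sum_jv_j\,\varphi_{m_j}(|S_{ij}|). \tag{12}
$$

Let $\pi_{i\ell}$ be the probability that $i$ selects level $\ell$ under this view, and define $\pi_\ell$ as before.

Given $\ell$ and $k$, choose $K$ as before and write $m=m_\ell$. Let $o_i$ be agent $i$'s least likely resource of level $\ell$. It is selected with probability at most $1/q$. Define

$$
g_i(S)=\min\Bigl\{1,\ \frac{|S_{i\ell}|}m+\mathbf 1[o_i\in S]\Bigr\},
$$

$$
f_1(S)=\sum_{i\in K}\varphi_m(|S_{i\ell}|),\qquad f_2(S)=\frac{m-1}2+\sum_{i\in K}g_i(S),
$$

$$
W(S)=v_\ell\min\{f_1(S),f_2(S)\}+\sum_{j\ne\ell}v_j\,\varphi_{m_j}(|S_j|).
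$$

The function $W$ is normalized and nondecreasing, and $f_1$ and $f_2$ are submodular.

We next check that $W$ is submodular. Each difference $\varphi_m(|S_{i\ell}|)-g_i(S)$ is nondecreasing. Indeed, when $|S_{i\ell}|=t$ we have $\min\{1,t/m\}\le g_i(S)\le1$. Adding a resource to $S_{i\ell}$ therefore raises $g_i$ by at most $\max\{0,1-t/m\}$, which is the increment of $\varphi_m$. Thus $h=f_1-f_2$ is nondecreasing, and a standard argument (see [14]) applies. For any $S$ and $S'$,

$$
\begin{aligned}
f_1(S)+f_2(S')&=f_2(S)+f_2(S')+h(S)\\
&\ge f_2(S\cup S')+f_2(S\cap S')+h(S\cap S')\\
&=f_2(S\cup S')+f_1(S\cap S').
\end{aligned}
$$

This gives the submodular inequality for $\min\{f_1,f_2\}$ when different functions attain the minimum at $S$ and $S'$. When the same function attains both, the inequality is immediate.

The nondecreasing difference $\varphi_m(|S_{i\ell}|)-g_i(S)$ has maximum $(m+1)/2-1=(m-1)/2$. Hence $f_1\le f_2$ on the resources of any single agent, and the view is (12), as required.

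The profile $(o_i)_{i\in K}$ has value $kv_\ell$. Bounding the minimum by $f_2$ gives

$$
\mathbb E\,W(a)\le\sum_{j<\ell}v_jm_j+v_\ell\Bigl(\frac{m-1}2+\frac{k\pi_\ell}m+\frac kq\Bigr)+kv_{\ell+1}.
$$

By (11), this proves (10) with $\beta=2$, up to an additive $1/q$. Finally, let $q\to\infty$ along a subsequence on which $(\pi_1,\dots,\pi_M)$ converges. ∎

*Proof of Theorem 1.* For the general upper bound, apply (1) with $\pi=1$ and $T=\lceil\sqrt{2k}\rceil$. With $z=\sqrt{k/2}$, we have $x\le z$ and $z/x\le1+1/(2z)$. Therefore

$$
z\,\eta(x)\le\Bigl(1+\frac1{2z}\Bigr)\bigl(1+\ln(1+z)\bigr)\le\frac32+\frac1{\sqrt2}+\ln(1+z)\le3+\tfrac12\ln k,
$$

where the last step uses $1+z\le(1+1/\sqrt2)\sqrt k$. For the coverage upper bound, apply (3) with $\pi=1$ and $T=\lceil k^{3/4}\rceil$.

For tightness, apply Lemma 2 with $M=1$ and $m_1=\lceil2\sqrt{k/\beta}\rceil$. Each of the first two terms of (10) is at most $\frac12\sqrt{\beta/k}$, and the third vanishes as $b\to\infty$. Hence $C^*(n,k)\ge\sqrt{k/\beta}$. ∎

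### B. An Unknown Number of Compromised Agents

**Theorem 2.** *In either class, the following hold as $n\to\infty$.*

*(a) If $M\ge1$ is a fixed integer and $\alpha$ is fixed with $2^{-M}<\alpha<2^{-(M-1)}$, then $\rho_n(\alpha)\to\sqrt M$.*

*(b) $\rho_n(0)=(1+o(1))\sqrt{\log_2\log_2n}$.*

For example, knowing that $k\ge n^{0.51}$ is asymptotically as good as knowing $k$. Knowing only that $k\ge n^{0.49}$ costs a factor of $\sqrt2$, and weakening this to $k\ge n^{0.26}$ costs nothing further.

The reason is that one copy game serves a range of $k$ spanning nearly one squaring. If the possible values of $k$ span $M$ squarings, the agent divides its probability into $M$ parts and loses $\sqrt M$. Lemma 2 shows that every rule must make such a division.

*Proof.* By Theorem 1, $C^*(n,k)\ge\sqrt{k/\beta}$ always, with asymptotic equality as $k\to\infty$. The lower bounds below use values of $k$ tending to infinity. We may therefore replace $C^*(n,k)$ by $\sqrt{k/\beta}$ throughout.

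*Upper bound in (a).* Let $\theta=\alpha^{-1/M}\in(1,2)$ and $e_\ell=\alpha\theta^{\ell-1}\sqrt{\theta/2}$. Use each size $T_\ell=\lceil n^{e_\ell}\rceil$, for $\ell=1,\dots,M$, with probability $1/M$.

Every admissible $k$ has $\log_nk\in[\alpha\theta^{\ell-1},\alpha\theta^\ell]$ for some $\ell$. This interval lies strictly inside $(e_\ell,2e_\ell)$. Thus (3) applies uniformly in $k$ and gives $C(\sigma;n,k)\le(1+o(1))\sqrt{Mk/\beta}$.

*Upper bound in (b).* Let $M=\lceil\log_2\log_2n\rceil$, and use two groups of sizes.

- Each size $2^j$ with $0\le j\le\lceil\log_2(2M^2)\rceil$ receives probability $\pi'=M^{-1/4}$. The total $\varepsilon$ of these probabilities tends to $0$.
- Each size $T_\ell=M^22^{2^{\ell-1}}$, for $\ell=1,\dots,M$, receives probability $\pi=(1-\varepsilon)/M$.

Here and below, probabilities are added when sizes coincide. The intervals

$$
[M^2T_\ell,\ T_\ell^2]=[M^42^{2^{\ell-1}},\ M^42^{2^\ell}]
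$$

cover $[2M^4,n]$. On the $\ell$-th interval, $k\pi/T_\ell\ge M^2\pi\to\infty$ and $k\pi/T_\ell^2\le\pi\to0$. So (3) gives $C(\sigma;n,k)\le(1+o(1))\sqrt{Mk/\beta}$ uniformly.

If $k<2M^4$, the first group contains a size $T$ with $\sqrt{2k}\le T<2\sqrt{2k}$. For this size $x\ge\pi'/3$, so $1+\eta(x)\le2+1/x\le5/\pi'$. By (1), $C(\sigma;n,k)=O(M^{3/8}\sqrt k)=o(\sqrt{Mk})$.

*Lower bounds.* Fix any rule and apply Lemma 2 with even integers $m_1,\dots,m_M$. Some level has $\pi_\ell\le1/M$. For that level, take the integer $k=\beta Mm_\ell^2/4$. Provided that $k\le n$, inequality (10) gives

$$
\mathrm{PoA}(\sigma;n,k)\le\frac{2+M\delta_\ell+2/(b-1)}{Mm_\ell}
=\sqrt{\frac\beta{Mk}}\left(1+\frac{M\delta_\ell}2+\frac1{b-1}\right). \tag{13}
$$

It remains to choose the parameters so that $b\to\infty$ and $M\max_\ell\delta_\ell\to0$, while every candidate $k$ is admissible and tends to infinity.

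For (a), since $2^{M-1}\alpha<1$, there are exponents $\alpha<\alpha_1<\dots<\alpha_M<1$ with $\alpha_{\ell+1}>2\alpha_\ell$. Take $m_\ell=2\lceil n^{\alpha_\ell/2}\rceil$ and $b=\ln n$. Then $\delta_\ell\to0$, and $k=\Theta(n^{\alpha_\ell})$ lies in $[n^\alpha,n]$ for large $n$.

For (b), put $L=\log_2\log_2n$ and take

$$
M=\lfloor L-\log_2\log_2(2L^3)\rfloor,\qquad b=M,\qquad m_\ell=\frac{(2M^3)^{2^{\ell-1}}}{M^3}.
$$

Then $M=(1-o(1))L$ and $m_{\ell+1}=M^3m_\ell^2$, so $\delta_\ell\le M^{-2}$. Moreover,

$$
2M\le k\le Mm_M^2\le(2M^3)^{2^M}\le n .
$$

In both cases, (13) completes the proof. ∎

### C. One Rule for Systems of Every Size

The loss in Theorem 2(b) is measured in terms of $n$. A designer might prefer a guarantee that, like $1/(2+k)$, depends only on the number of agents actually compromised.

**Theorem 3.** *Let $\psi:\mathbb N\to[1,\infty)$ be nondecreasing. In either class, there exist a rule $\sigma$ and a constant $c$ with*

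$$
C(\sigma;n,k)\le c\sqrt{k\,\psi(k)}\qquad\text{for all }n\ge k\ge1
$$

*if and only if*

$$
\sum_{\ell\ge0}\frac1{\psi(2^{2^\ell})}<\infty .
$$

*When the series converges, a copy rule independent of $n$ and $k$ suffices. Convergence is necessary even if the rule, but not $c$, may depend on $n$.*

Thus the natural guess suggested by Theorem 2, namely $C=O(\sqrt{k\log\log k})$, cannot be achieved. The bound $O(\sqrt{k\log\log k}\,\log\log\log k)$ can be.

The coverage games of Lemma 2 have singleton actions and, for fixed parameters, all share one objective. The impossibility therefore persists for agents that select one resource each and know all of $W$.

*Proof.* Suppose the series converges. Put $d_\ell=2^{2^\ell}$ and $\pi_\ell=c_0\bigl(1/\psi(d_\ell)+2^{-\ell}\bigr)$, where $c_0$ is chosen so that $\sum_{\ell\ge0}\pi_\ell=1/2$. Give probability $\pi_\ell$ to each of the sizes $\lceil d_\ell^{3/4}\rceil$ and $d_\ell$.

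Every $k\ge2$ lies in some interval $[d_\ell,d_\ell^2]$. Take the first of the two sizes if $k\le d_\ell^{3/2}$, and the second otherwise. In both cases,

$$
T^2\ge k\ge2k\pi_\ell\qquad\text{and}\qquad x\ge c_0\,2^{-\ell-1}d_\ell^{1/4}.
$$

The last expression is bounded away from zero, so $\eta(x)\le1+1/x$ is bounded. By (1),

$$
C(\sigma;n,k)=O\bigl(\sqrt{k/\pi_\ell}\bigr)=O\bigl(\sqrt{k\psi(d_\ell)}\bigr)=O\bigl(\sqrt{k\psi(k)}\bigr).
$$

For $k=1$, inequality (1) with $T=2$ gives a constant.

Conversely, suppose the guarantee holds. Fix $M$, let $n=2^{2^{M+3}}$, and apply Lemma 2 with $b=4$ and $m_\ell=2^{2^{\ell+2}-\ell-3}$. Since $m_{\ell+1}=2^{\ell+2}m_\ell^2$, we have $\delta_\ell\le2^{-\ell}$.

With the numbers $\pi_\ell$ supplied by the lemma, put $w_\ell=\pi_\ell+2^{-\ell}$ and $k_\ell=\lceil m_\ell^2/w_\ell\rceil$. Then

$$
\sum_{\ell=1}^Mw_\ell\le2,\qquad k_\ell\le\frac{2m_\ell^2}{w_\ell},\qquad k_\ell\le2^\ell m_\ell^2\le2^{2^{\ell+3}}\le n .
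$$

By (10),

$$
\mathrm{PoA}(\sigma;n,k_\ell)\le\frac{4m_\ell}{3k_\ell}+\frac{w_\ell}{m_\ell}\le\frac{3w_\ell}{m_\ell}.
$$

The assumed guarantee now yields

$$
1\le c^2k_\ell\,\psi(k_\ell)\,\frac{9w_\ell^2}{m_\ell^2}\le18c^2w_\ell\,\psi\bigl(2^{2^{\ell+3}}\bigr).
$$

Hence $\sum_{\ell=1}^M1/\psi(2^{2^{\ell+3}})\le36c^2$ for every $M$, and the series converges. ∎

## III. Example

The copy rule can be evaluated by hand on the game simulated in [2]. Nine compromised agents each choose between a central resource of value $1$ and a private resource of value $0.95$. One uncompromised agent, using the marginal contribution utility, chooses between the central resource and a private resource of value $0.05$. The optimum is $9.55$. The equilibrium welfare in [2] is $1.05$ with blind agents and $1$ with isolated agents.

For $k=9$, the general-class rule of Theorem 1 uses $T=5$. In every pure equilibrium of the copy game, three copies take the central resource:

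- with two or fewer there, a copy on the private resource earns at most $0.95/3$ and could earn at least $1/3$ by moving;
- with four or more there, a central copy earns at most $1/4$ and could earn at least $0.95/2$ by moving.

Each compromised agent therefore selects its private resource with probability $2/5$. The central resource is always covered once the uncompromised agent responds. The expected welfare is thus at least $1+9\cdot\frac25\cdot0.95=4.42$, whether the agents are blind or isolated.

Uniformly random play also does well on this game. However, if each compromised agent is given many perfect substitutes for the central resource, uniform play almost never reaches the private resources. The copy rule is unaffected, because copies that choose perfect substitutes divide their value exactly as before.

## IV. Conclusion

For compromised agents that randomize using their own actions and the values of their unions, the best price of anarchy is asymptotically $\sqrt{2/k}$ for submodular objectives and $2/\sqrt k$ for weighted coverage. Both rates are attained by modeling the unseen agents as copies of oneself. Being unable to count those agents carries a separate, unbounded cost of $(1+o(1))\sqrt{\log_2\log_2n}$. These conclusions hold for every mixture of blind and isolated agents.

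We have not determined $\rho_n(\alpha)$ at the jump points $\alpha=2^{-M}$, or whether the logarithmic term in Theorem 1 is necessary. It is also open whether the constant for general submodular objectives improves when agents know the whole objective but not one another's action sets.

## References

[1] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," *FOCS*, 2002.

[2] D. Grimsman, J. H. Seaton, J. R. Marden, and P. N. Brown, "The cost of denied observation in multiagent submodular optimization," *IEEE CDC*, 2020. arXiv:2009.05018.

[3] D. Grimsman, P. N. Brown, and J. R. Marden, "Valid utility games with information sharing constraints," arXiv:2209.07055, 2022.

[4] V. Singh, W. Wesley, and P. N. Brown, "Optimal utility design with arbitrary information networks," arXiv:2501.17385, 2025.

[5] V. Singh and P. N. Brown, "Deriving the pure price of anarchy for networked resource allocation games," arXiv:2609.12077, 2026.

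[6] J. H. Seaton and P. N. Brown, "All stable equilibria have improved performance guarantees in submodular maximization with communication-denied agents," *IEEE Control Systems Letters*, vol. 6, 2022.

[7] C. Hill, B. Collins, and P. N. Brown, "Randomization to balance performance under nominal and compromised communication," arXiv:2610.31957, 2026.

[8] G. Malkomes, K. Lu, B. Hoffman, et al., "Cooperative set function optimization without communication or coordination," *AAMAS*, 2017.

[9] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," *STOC*, 2014. arXiv:1311.4721.

[10] V. Mirrokni and M. Zadimoghaddam, "Randomized composable core-sets for distributed submodular maximization," *STOC*, 2015. arXiv:1506.06715.

[11] S. Hart and A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, vol. 57, 1989.

[12] J. R. Marden and A. Wierman, "Distributed welfare games," *Operations Research*, vol. 61, 2013.

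[13] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," *IPCO*, 2007.

[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.
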